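# A Short Proof of Geometric Convergence for the Hit-and-Run Sampler with Bounded Support and Bounded Line Integrals

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Chen and Schmeiser [1992] that the Hit-and-Run sampler is uniformly ergodic when the target density has bounded support and bounded integrals along lines. One identity describes a move along a line. Integrating it over parallel lines gives invariance, and integrating it over the lines through a point gives minorization. A one-line induction then gives the rate. The proof needs no transition density, reversibility, coupling, or Markov chain convergence theorem.

We also correct an exponent in the constant printed in 1992. The corrected minorization constant is the best possible for the uniform distribution on any bounded open convex set.

**Keywords:** geometric convergence, Hit-and-Run, Markov chain, minorization, Monte Carlo, uniform ergodicity.

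## 1 Introduction

Integrals with respect to a density $f$ on a region $S\subset R^k$ are often estimated by averaging along a Markov chain. The Hit-and-Run (H&R) sampler builds such a chain by repeatedly drawing a random line through the current point and resampling from $f$ on that line. A basic question is how quickly the distribution of the current point approaches the target.

Smith [1984] obtains a geometric rate for uniform distributions on bounded open regions. Bélisle, Romeijn and Smith [1993] prove convergence for more general targets, and Kaufman and Smith [1998] choose the direction distribution to optimize a bound on the rate. Much better dependence on the dimension is known for convex bodies (Lovász [1999], Kook and Vempala [2026]), but those results do not cover general regions and densities.

Chen and Schmeiser [1992, Theorem 3.1] assume only that the diameter $D$ of $S$ and the supremum $\rho$ of the line integrals of $f$ are finite. They conclude that the transition kernel dominates $\beta$ times the target, and that the chain is uniformly ergodic with rate at most $1-\beta$. We prove both conclusions under the same assumptions, for every starting point, with

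$$\beta=\frac{2}{C_k\,D^{k-1}\rho},\tag{1.1}$$

where $C_k=2\pi^{k/2}/\Gamma(k/2)$ is the surface area of the unit sphere in $R^k$. Their report prints $D$ in place of $D^{k-1}$. Their own argument yields (1.1), and the printed version is false in general.

In Section 2 we define the sampler and prove invariance. In Section 3 we prove the theorem. These two sections contain the whole proof. In Section 4 we show that the minorization constant is sharp and that the correction is necessary. In Section 5 we compare the proof with earlier ones and credit its ingredients.

## 2 The Hit-and-Run Sampler

Let $S\subset R^k$ be a Borel set, and let $f$ be a Borel probability density that vanishes outside $S$. Throughout, $A$ is a Borel subset of $S$, $I_A$ is its indicator, and $\phi(A)=\int_A f(x)\,dx$.

For a line $L=\{x+\lambda u:\lambda\in R\}$ with $\|u\|=1$, the mass of $A$ on $L$ is

$$m_L(A)=\int_{-\infty}^{\infty}(fI_A)(x+\lambda u)\,d\lambda .$$

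This number does not depend on the choice of $x$ and $u$ describing $L$. We suppose that every $m_L(S)$ is finite, as Assumption A below guarantees.

**Algorithm Hit-and-Run Sampler**

**step 0.** Take any $X_0\in S$, and let $n=0$.

**step 1.** Draw $u$ uniformly from the unit sphere, and let $L$ be the line through $X_n$ in direction $u$.

**step 2.** Draw $X_{n+1}$ from $m_L(\cdot)/m_L(S)$. If $m_L(S)=0$, let $X_{n+1}=X_n$.

**step 3.** Increase $n$ by one and repeat from step 1.

The original algorithm leaves the case $m_L(S)=0$ undefined. Any other measurable rule for choosing a point of $S$ in that case would serve equally well below.

Let $K_u(x,A)$ be the probability of moving from $x$ into $A$ given the direction $u$. It is jointly measurable in $(x,u)$ by Tonelli's theorem. The H&R kernel is $K(x,A)=E\,K_u(x,A)$, where $E$ averages over $u$. By step 2, for the line $L$ through $x\in S$ in direction $u$,

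$$K_u(x,A)\,m_L(S)=m_L(A).\tag{2.1}$$

We first integrate this identity over parallel lines.

**Lemma 2.1** *If every line has finite mass, then $\phi$ is invariant: $\phi K=\phi$.*

**Proof:** Fix $u$ and $A$. Along each line $L$ parallel to $u$, the function $f\,K_u(\cdot,A)$ has integral $m_L(A)$. Indeed, if $m_L(S)>0$, then $K_u(\cdot,A)$ is the constant $m_L(A)/m_L(S)$ on $L\cap S$, and otherwise both quantities vanish. So $f\,K_u(\cdot,A)$ and $fI_A$ have equal integrals on all these lines, and Fubini's theorem gives $\int_S K_u(x,A)f(x)\,dx=\phi(A)$. Now average over $u$. ■

## 3 Geometric Convergence of the Hit-and-Run Sampler

Let $D$ be the diameter of $S$, and let $\rho=\sup_L m_L(S)$. Lines that miss $S$ have no mass, so this is the $\rho$ of Chen and Schmeiser, and the following is their hypothesis.

**Assumption A:** $D<\infty$ and $\rho<\infty$.

We next integrate (2.1) over the lines through one point.

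**Lemma 3.1** *Under Assumption A, the constant (1.1) satisfies $0<\beta\le1$, and $K(x,A)\ge\beta\phi(A)$ for all $x\in S$ and all $A$.*

**Proof:** Write $\phi(A)$ in polar coordinates centered at $x$, and let $L$ be the line through $x$ in direction $u$:

$$
\begin{aligned}
\phi(A)&=\frac{C_k}{2}\,E\int_{-\infty}^{\infty}|\lambda|^{k-1}(fI_A)(x+\lambda u)\,d\lambda\\
&\le\frac{C_k}{2}\,D^{k-1}\,E\,m_L(A)\;\le\;\frac{C_k}{2}\,D^{k-1}\rho\,K(x,A).
\end{aligned}\tag{3.1}
$$

The factor $1/2$ appears because $\lambda$ takes both signs. The first inequality holds because $|\lambda|\le D$ whenever $x+\lambda u\in S$, and the second follows from (2.1). Taking $A=S$ shows that $0<\beta\le1$. ■

The conclusion of Lemma 3.1 is called the *minorization condition* $M(1,\beta,S,\phi)$. A chain is *ergodic* when it is aperiodic and positive Harris recurrent. It is *uniformly ergodic with rate at most* $r<1$ when, in addition, $\sup_{x\in S}\|K^n(x,\cdot)-\phi\|\le Mr^n$ for some constant $M$ and all $n\ge 1$. We use $\|\mu-\phi\|=\sup_A|\mu(A)-\phi(A)|$. The other common normalization only doubles $M$.

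**Theorem 3.1** *Under Assumption A, with $\beta$ given by (1.1), the H&R kernel satisfies $M(1,\beta,S,\phi)$, and the chain is uniformly ergodic with rate at most $1-\beta$. More precisely, for all $x\in S$, all $A$, and all $n\ge1$,*

$$K^n(x,A)\ge\bigl[1-(1-\beta)^n\bigr]\phi(A)\qquad\text{and}\qquad\|K^n(x,\cdot)-\phi\|\le(1-\beta)^n.\tag{3.2}$$

**Proof:** Suppose a probability measure $\mu$ on $S$ satisfies $\mu\ge c\phi$. Then $\mu-c\phi$ is a nonnegative measure of mass $1-c$, so the two lemmas give

$$\mu K=c\phi+(\mu-c\phi)K\ \ge\ \bigl[c+(1-c)\beta\bigr]\phi .\tag{3.3}$$

Each step therefore multiplies $1-c$ by $1-\beta$. Starting from the point mass at $x$, with $c=0$, we obtain the first inequality in (3.2). It gives $\phi(A)-K^n(x,A)\le(1-\beta)^n$, and applying this to both $A$ and $S\setminus A$ gives the second.

Ergodicity follows at once. By Lemma 3.1, the probability of avoiding $A$ for the next $N$ steps is at most $(1-\beta\phi(A))^N$ from any state. So a set with $\phi(A)>0$ is almost surely visited infinitely often from every start. Since $\phi$ is an invariant probability, this is positive Harris recurrence. The chain is aperiodic because $K^n(x,A)$ converges for every $x$ and $A$. ■

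## 4 Sharpness of the Minorization Constant

The two inequalities in (3.1) can be almost equalities at the same time.

**Proposition 4.1** *Let $f$ be uniform on a nonempty bounded open convex set $S$. Then (1.1) is the largest number $b$ such that $K(x,A)\ge b\,\phi(A)$ for all $x\in S$ and all $A$.*

**Proof:** Let $V$ be the volume of $S$. The mass of a line is its chord length divided by $V$, so $\rho=D/V$. Fix $0<t<1$, and choose $x\in S$ for which the open set

$$A=\{y\in S:\|y-x\|>tD\}$$

is nonempty. Then $\phi(A)>0$.

By convexity, a line through $x$ that meets $A$ has mass at least $t\rho$. For a line through $x$ that misses $A$, we have $K_u(x,A)=0$. In both cases (2.1) gives $m_L(A)\ge t\rho\,K_u(x,A)$. Also $|\lambda|>tD$ whenever $x+\lambda u\in A$. Thus both inequalities in (3.1) reverse when $D$ and $\rho$ are replaced by $tD$ and $t\rho$, and

$$K(x,A)\le t^{-k}\beta\,\phi(A).$$

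Letting $t\to1$ gives $b\le\beta$. Lemma 3.1 shows that $b=\beta$ is admissible. ■

**Comment 4.1:** The constant printed in Lemma 3.1 of Chen and Schmeiser [1992] is $\beta'=2/(C_kD\rho)=D^{k-2}\beta$.

- If $D^{k-2}\le1$, which includes every planar problem, then $\beta'\le\beta$. Theorem 3.1 then implies their statement exactly as printed.
- If $D^{k-2}>1$, then by Proposition 4.1 the printed minorization fails for the uniform distribution on every open convex set of diameter $D$.

For example, a ball in $R^3$ has $\beta=1/12$ and $\beta'=D/12$, so the printed rate bound $1-\beta'$ is negative when $D>12$. Theorem 3.1 thus contains the printed theorem for every pair $(k,D)$ for which that theorem is true.

## 5 Comparing the Proofs

The shortest earlier route known to us is the one used by Smith [1984] and Kaufman and Smith [1998] under their stronger hypotheses. It has four stages:

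1. Derive the transition density $p(y|x)=2f(y)\big/\bigl(C_k\|y-x\|^{k-1}m_L(S)\bigr)$, where $L$ joins $x$ and $y$.
2. Check detailed balance, and deduce invariance.
3. Bound the transition density from below.
4. Apply a Doeblin-type convergence theorem (Doob [1953]; see Roberts and Rosenthal [2004] for a coupling proof).

Chen and Schmeiser [1992] follow this route. They also import a separately proved ergodicity proposition, and for the last stage they cite Nummelin [1984] and a report by Tierney.

Our proof omits the first stage. Polar coordinates are applied to the target $\phi$, so the kernel is never converted to a density. Detailed balance is replaced by one use of Fubini's theorem, and the convergence theorem by the single line (3.3). Ergodicity becomes a consequence instead of an input.

Omitting the transition density also removes a case distinction, because under Assumption A that density need not exist. For the uniform distribution on a closed square, half of the lines through a corner have no mass, and the formula in stage 1 integrates to $1/2$ at that corner. A proof through the density must exclude such points or carry an additional term. Identity (2.1) holds there unchanged.

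The individual devices are known. Lemma 2.1 is the usual argument that a Gibbs update preserves its target. Andersen and Diaconis [2007] develop this view of H&R. Rudolf and Ullrich [2013] and Bou-Rabee, Eberle and Oberdörster [2024, Theorem 1] use fixed directions to prove positivity and reversibility without a transition density. The polar-coordinate formula is the one underlying stage 1. Inequality (3.3) is Doeblin's argument for the case in which the minorizing measure is invariant (compare Levin and Peres [2017, Theorem 4.9]), written in terms of the separation distance of Aldous and Diaconis [1987]. Our contribution is to shorten an already short argument by combining these devices through (2.1), and to correct its constant. We claim no new convergence technique.

## References

[1] Aldous, D. and Diaconis, P. (1987), "Strong Uniform Times and Finite Random Walks," *Advances in Applied Mathematics, 8*, 69-97.

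[2] Andersen, H.C. and Diaconis, P. (2007), "Hit and Run as a Unifying Device," *Journal de la Société Française de Statistique, 148*, 5-28.

[3] Bélisle, C.J.P., Romeijn, H.E. and Smith, R.L. (1993), "Hit-and-Run Algorithms for Generating Multivariate Distributions," *Mathematics of Operations Research, 18*, 255-266.

[4] Bou-Rabee, N., Eberle, A. and Oberdörster, S. (2024), "Ballistic Convergence in Hit-and-Run Monte Carlo and a Coordinate-free Randomized Kaczmarz Algorithm," arXiv:2412.07643.

[5] Chen, M.-H. and Schmeiser, B. (1992), "Performance of the Gibbs, Hit-and-Run, and Metropolis Samplers," Technical Report 92-18, Purdue University, Department of Statistics. A journal version appeared in *Journal of Computational and Graphical Statistics, 2* (1993), 251-272. Our citations and correction refer only to the report.

[6] Doob, J.L. (1953), *Stochastic Processes*, Wiley, New York.

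[7] Kaufman, D.E. and Smith, R.L. (1998), "Direction Choice for Accelerated Convergence in Hit-and-Run Sampling," *Operations Research, 46*, 84-95.

[8] Kook, Y. and Vempala, S.S. (2026), "Spectral Gaps of Hit-and-Run and Coordinate Hit-and-Run," arXiv:2608.16878.

[9] Levin, D.A. and Peres, Y. (2017), *Markov Chains and Mixing Times*, Second Edition, American Mathematical Society, Providence.

[10] Lovász, L. (1999), "Hit-and-Run Mixes Fast," *Mathematical Programming, 86*, 443-461.

[11] Nummelin, E. (1984), *General Irreducible Markov Chains and Non-negative Operators*, Cambridge University Press, Cambridge.

[12] Roberts, G.O. and Rosenthal, J.S. (2004), "General State Space Markov Chains and MCMC Algorithms," *Probability Surveys, 1*, 20-71.

[13] Rudolf, D. and Ullrich, M. (2013), "Positivity of Hit-and-Run and Related Algorithms," *Electronic Communications in Probability, 18*; arXiv:1212.4512.

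[14] Smith, R.L. (1984), "Efficient Monte Carlo Procedures for Generating Points Uniformly Distributed over Bounded Regions," *Operations Research, 32*, 1296-1308.
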